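\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Id}{\textnormal{Id}}
\newcommand{\Lip}{\textnormal{Lip}}
\newcommand{\Div}{\textnormal{div}}
\newcommand{\dist}{\textnormal{dist}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem*{hyp}{Hypotheses}

\title{Parametrisation of Differential Inclusions in Wasserstein Spaces: \\ the Sharp H\"older Exponent}
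\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In finite dimension, every Lipschitz differential inclusion with compact convex values is a Lipschitz control system. We show that this fails for the Cauchy-Lipschitz inclusions introduced by Bonnet and Frankowska in the $p$-Wasserstein space over $\R^d$, and we determine how much regularity is lost. Let $q = \min\{p,2\}$. For measures supported in a fixed ball and velocities compared in the uniform norm, the critical H\"older exponent in the measure variable is $q/(d+q)$. One autonomous convex inclusion admits, for every $p \in [1,+\infty)$, no selection with a larger exponent. Conversely, every convex Cauchy-Lipschitz inclusion has a parametrisation with this exponent up to a logarithmic factor, which is absent when $p=1$ and $d \geq 2$. For $p \neq 2$, the solutions of the example cannot be chosen as a Lipschitz function of the initial measure. As an application, we obtain a convex inclusion with uniformly smooth velocities which is not generated by any Lipschitz mean-field control system.
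\end{abstract}

{\footnotesize \textbf{MSC2020 Subject Classification:} 34A60, 49J53, 49Q22, 54C65, 46B85}

\section{Introduction}

A constraint on the velocity of a dynamical system can be expressed in two ways. One may list the admissible velocities, as in a \textit{differential inclusion} $\dot x \in F(t,x)$, or label them by a parameter, as in a \textit{control system} $\dot x = f(t,x,u)$. Passing from the second description to the first is immediate, and in $\R^n$ the \textit{parametrisation theorem} provides the way back. If $F$ is measurable in $t$ and Lipschitz in $x$ with non-empty compact convex values, then $F(t,x) = f(t,x,U)$ for a compact set $U$ and a map $f$ which is Lipschitz in $x$, see \cite{Ornelas} and \cite[Chapter 9]{AF}. This result allows one to represent convex Hamiltonians by control problems \cite{Rampazzo}. By freezing the control, it also shows that a solution of the inclusion can be chosen as a Lipschitz function of the initial point.

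In \cite{BF}, Bonnet and Frankowska developed a theory of differential inclusions
\begin{equation}
\label{eq:Inc}
\partial_t \mu(t) \in - \Div \Big( V(t,\mu(t)) \mu(t) \Big)
\end{equation}
for probability measures on $\R^d$. Here $V(t,\mu)$ is a set of locally Lipschitz vector fields, and it depends on $\mu$ in a Lipschitz way for the Wasserstein distance $W_p$. They extended Filippov's theorem, the Relaxation theorem and the compactness of solution sets to this setting. Their framework has since been carried over to measures with unbounded support \cite{BWF}, and used to study optimality conditions \cite{BFPMP} and viability \cite{BDF,BWFViab}. Its link with control theory is \cite[Proposition 4]{BF}, by which each Lipschitz mean-field control system is an inclusion of the form \eqref{eq:Inc}. The parametrisation theorem is recalled in the introduction of \cite{BF} alongside the other classical results, but is not among those extended there. We ask whether it can be: \textit{is every convex Cauchy-Lipschitz inclusion a control system, and if so with which regularity?}

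To our knowledge, this question has not been addressed, and the classical results on selections do not decide it. The finite-dimensional proof uses the Steiner point, whose Lipschitz constant is unbounded in the dimension \cite{Vitale}. The theory of Lipschitz selections in \cite{FS} likewise requires values of bounded dimension. Przes{\l}awski and Yost \cite{PY} showed that one cannot select a point in a Lipschitz way from all the closed bounded convex subsets of an infinite-dimensional Banach space. In \eqref{eq:Inc} however, the sets are indexed by a Wasserstein space, and they locally lie in one compact set of vector fields. On the positive side, metric projections in a Hilbert space are $\tfrac12$-H\"older with respect to the convex set \cite{Daniel}. Applying this fact in $L^2$ and interpolating with the Lipschitz bound in space gives a parametrisation of H\"older exponent $1/(d+2)$ in the uniform norm.

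\bigskip

In this article, we identify the critical exponent in every dimension and for every $p \in [1,+\infty)$. Throughout, we write
\begin{equation}
\label{eq:Exponents}
q := \min\{p,2\}, \qquad r := \max\{p,2\}, \qquad \alpha := \frac{q}{d+q}, \qquad \beta := \frac{1+d/r}{1+d/q}.
\end{equation}
Our main result, Theorem \ref{thm:Lower}, provides one autonomous convex-valued map $V$ which satisfies the hypotheses of \cite{BF} for all $p$, and for which every selection $\mu \mapsto s(\mu) \in V(\mu)$ has modulus of continuity at least $c\,\delta^{\alpha}$ from $W_p$ to the uniform norm. The obstruction already appears on measures with uniformly bounded densities. It also affects the trajectories: any rule assigning a solution to each initial measure has modulus of continuity at least $c \, \delta^{\beta}$ in $W_p$, and $\beta < 1$ when $p \neq 2$. For such $p$, the Lipschitz dependence of the solution set given by Filippov's theorem therefore has no single-valued counterpart.

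In Theorem \ref{thm:Param}, we show that the exponent $\alpha$ is sharp. On measures supported in a given ball, every convex inclusion satisfying the hypotheses of \cite{BF} has a parametrisation with modulus $\delta^{\alpha} (\log(e+1/\delta))^{1/(d+q)}$, and the logarithm can be dropped when $p=1$ and $d \geq 2$. We do not determine whether it is needed in the other cases, nor whether $\beta$ is optimal. Finally, Theorem \ref{thm:Control} shows that smoothness in space does not restore the classical statement. There is a convex inclusion whose velocities are uniformly bounded in every $C^k$, and whose trajectories do not contain those of any Lipschitz control system.

Several known ideas enter the proofs. The admissible velocities of the example almost maximise a linear form depending on $\mu$, and their Lipschitz dependence is that of approximate subdifferentials \cite{HU}. The instability of their selections comes from a correlation argument on the discrete cube, similar to the fingerprinting arguments of differential privacy \cite{DSSUV}, which we combine with Vaaler's theorem on sections of the cube \cite{Vaaler}. For the upper bound with $p>1$, we adapt the duality argument of Ball's extension theorem \cite{Ball}. We apply it on configurations of particles, much as in the study of the Markov type of Wasserstein spaces in \cite{ANN}. What makes the two bounds meet is the use of the Sobolev space $H^{1-q/2}$ to compare velocities.

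\bigskip

Section \ref{section:Prelim} fixes the setting and states two technical lemmas. In Section \ref{section:Main}, we build the example and prove Theorems \ref{thm:Lower} and \ref{thm:Param}. Section \ref{section:Control} is devoted to control systems, and the two lemmas are proven in Appendix \ref{appendix}.

\section{Preliminaries}
\label{section:Prelim}

This section collects the definitions and tools used in the proofs. We fix $d \geq 1$ and $T>0$.

\subsection{Differential inclusions in Wasserstein spaces}

We denote by $\Pcal_c(\R^d)$ the set of compactly supported Borel probability measures, and by $\Pcal(K)$ the set of those supported in $K$. Balls $B(x,R)$ are closed, $\|\cdot\|_K$ is the norm of $C^0(K,\R^d)$, and $t_+ := \max\{t,0\}$. For $p \in [1,+\infty)$, the distance $W_p(\mu,\nu)$ is the least value of $\| x-x' \|_{L^p(\gamma)}$ over the transport plans $\gamma$ between $\mu$ and $\nu$. It is non-decreasing in $p$, and
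\begin{equation}
\label{eq:KR}
\int_{\R^d} \phi \, \mathrm{d}(\mu-\nu) \leq \Lip(\phi) \, W_1(\mu,\nu)
\end{equation}
for every Lipschitz function $\phi$, see \cite[Chapter 7]{AGS}.

Given $V : [0,T] \times \Pcal_c(\R^d) \rightrightarrows C^0(\R^d,\R^d)$, let $V_K(t,\mu)$ be the set of restrictions to $K$ of the elements of $V(t,\mu)$. Following \cite{BF}, an absolutely continuous curve $\mu : [0,T] \to \Pcal_c(\R^d)$ is a \textit{solution} of \eqref{eq:Inc} if $\partial_t \mu(t) + \Div(v(t)\mu(t)) = 0$ in the sense of distributions, for some measurable map $v(\cdot)$ with $v(t) \in V(t,\mu(t))$ almost everywhere. The assumptions of \cite{BF} are the following.

\begin{hyp}[\textbf{DI}]
There is $m \in L^1([0,T])$, and for each ball $K = B(0,R)$ there are $l_K,L_K \in L^1([0,T])$, such that $(i)$ holds and $(ii)$--$(iv)$ hold for almost every $t$.
\begin{enumerate}
\item[$(i)$] For each $\mu$, the map $t \rightrightarrows V_K(t,\mu)$ is measurable with non-empty closed values.
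\item[$(ii)$] $|v(x)| \leq m(t) \big( 1 + |x| + \int |x'| \, \mathrm{d}\mu(x') \big)$ for all $\mu \in \Pcal_c(\R^d)$, $v \in V(t,\mu)$ and $x \in \R^d$.
\item[$(iii)$] The elements of $V_K(t,\mu)$ are $l_K(t)$-Lipschitz for all $\mu \in \Pcal(K)$.
\item[$(iv)$] For $\mu,\nu \in \Pcal(K)$, the Hausdorff distance between $V_K(t,\mu)$ and $V_K(t,\nu)$ in $C^0(K,\R^d)$ is at most $L_K(t) W_p(\mu,\nu)$.
\end{enumerate}
\end{hyp}

If \textbf{(DI)} holds for some $p$, then it holds for all larger ones. Under \textbf{(DI)}, the solutions whose initial data are supported in a given ball remain supported in a common ball \cite[Proposition 3]{BF}. Moreover, $\mu(t)$ is the image of $\mu(0)$ under the flow of $v(\cdot)$, see \cite[Proposition 8.1.8]{AGS}. Lipschitz continuity of set-valued maps always refers to the Hausdorff distance.

\begin{Def}[Parametrisations]
A \textnormal{parametrisation} of $V$ on a ball $K$ consists of a compact metric space $U$ and a map $f : [0,T] \times \Pcal(K) \times U \to C^0(K,\R^d)$, measurable in $t$ and continuous in $(\mu,u)$, such that $V_K(t,\mu) = f(t,\mu,U)$ for almost every $t$ and all $\mu \in \Pcal(K)$.
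\end{Def}

\subsection{Almost-maximisers over a section of the cube}

Let $N$ be a power of two, and let $|\cdot|_p$ be the $\ell^p$-norm on $\R^N$. We denote by $Z_N$ the $N \times N$ Hadamard matrix obtained as a tensor power of $\tfrac{1}{\sqrt 2} \big( \begin{smallmatrix} 1 & 1 \\ 1 & -1 \end{smallmatrix} \big)$. It is symmetric, satisfies $Z_N^2 = \Id$, and has entries $\pm N^{-1/2}$. Set
\begin{equation*}
Y_N := \Big\{ y \in \R^N ~\text{s.t.}~ |y|_{\infty} \leq 1 ~\text{and}~ |Z_N y|_{\infty} \leq 1 \Big\}, \qquad \sigma_N(\xi) := \max_{y \in Y_N} \langle y , \xi \rangle.
\end{equation*}
The convex body $Y_N$ is invariant under $Z_N$. Hence $\sigma_N$ is a norm, and
\begin{equation}
\label{eq:Sigma}
|\langle y , A\xi \rangle| \leq \sigma_N(A \xi) = \sigma_N(\xi) \leq |\xi|_1 \qquad \text{for all $y \in Y_N$ and $A \in \{\Id,Z_N\}$.}
\end{equation}
The next lemma is the source of all our lower bounds.

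\begin{lem}[Instability of almost-maximisers]
\label{lem:Instability}
Let $A,B \in \{\Id,Z_N\}$, and let $y : [-32,32]^N \to Y_N$ be any map such that
\begin{equation}
\label{eq:AlmostMax}
\langle y(\xi) , A \xi \rangle \geq \sigma_N(\xi) - \tfrac{N}{32}
\end{equation}
for all $\xi$. Then there exist $\xi,\xi' \in [-32,32]^N$ and an index $i$ such that
\begin{equation*}
|\xi_j - \xi_j'| \leq 2 |B_{ji}| ~~ \text{for all $j$} \qquad \text{and} \qquad \big| \big( BA (y(\xi) - y(\xi')) \big)_i \big| \geq \tfrac{1}{32}.
\end{equation*}
\end{lem}

\subsection{Markov type and selections}

The following notion is due to Ball \cite{Ball}.

\begin{Def}[Markov type]
A metric space $(X,D)$ has \textnormal{Markov type $q$ with constant $M$} if
\begin{equation*}
\sum_{i,j} \pi_i (Q^k)_{ij} D(x_i,x_j)^q \leq M^q k \sum_{i,j} \pi_i Q_{ij} D(x_i,x_j)^q
\end{equation*}
for all integers $n,k \geq 1$, all $x_1,\dots,x_n \in X$, every probability vector $\pi$ and every stochastic matrix $Q$ such that $\pi_i Q_{ij} = \pi_j Q_{ji}$.
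\end{Def}

Hilbert spaces have Markov type $2$ with constant $1$, and $L^p$ has Markov type $\min\{p,2\}$ for $p \in (1,+\infty)$, see \cite{Ball} and \cite[Theorems 1.2 and 2.3]{NPSS}. We shall use these facts through the following variant of Ball's extension argument.

\begin{lem}[Selections with values in a Hilbert space]
\label{lem:Selection}
Let $(X,D)$ have Markov type $2$ with constant $M \geq 1$, and let $\Ccal$ be a compact convex subset of a Hilbert space with diameter $\Delta > 0$. Then every $1$-Lipschitz map $G : X \rightrightarrows \Ccal$ with non-empty closed convex values has a selection $s$ such that, for all $x \neq x'$,
\begin{equation*}
|s(x) - s(x')| \leq 9 M D(x,x') \sqrt{\log \big( e + \Delta / D(x,x') \big)}.
\end{equation*}
\end{lem}

Note that the right-hand side is an increasing function of $D(x,x')$.

\section{Selections and Parametrisations in Wasserstein Spaces}
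\label{section:Main}

We first construct the example, then derive the lower bounds, and lastly prove the matching parametrisation theorem.

\subsection{Definition of the example}
\label{subsection:Example}

The construction depends on a sequence of amplitudes $(a_n)_{n \geq 1}$ such that
\begin{equation}
\label{eq:Amplitudes}
0 < a_n \leq 2^{-n-9} \qquad \text{and} \qquad a_{n+1} \leq a_n/2.
\end{equation}
Fix $\chi \in C^{\infty}_c(\R^d,[0,1])$ equal to $1$ on $B(0,1/4)$, supported in the interior of $B(0,1/2)$, and with $|\nabla \chi| \leq 5$. For a given $n \geq 1$, we abbreviate
\begin{equation*}
a := a_n, \qquad h := 2^{-n}, \qquad N := 2^{dn}, \qquad A := \begin{cases} \Id & \text{if $n$ is even,} \\ Z_N & \text{if $n$ is odd.} \end{cases}
\end{equation*}
Let $c_1,\dots,c_N$ be the centres of the dyadic subcubes of $[0,1]^d$ of side $h$. The functions $\chi_i(x) := \chi((x-c_i)/h)$ have disjoint supports. With $e_1$ the first basis vector of $\R^d$, set $\phi_i(x) := \chi_i(x) \langle x - c_i , e_1 \rangle$ and
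\begin{equation*}
v^n_y(x) := a \sum_{i=1}^N y_i \chi_i(x) e_1, \qquad \Phi_n(\mu) := \Big( \int_{\R^d} \phi_i \, \mathrm{d}\mu \Big)_{1 \leq i \leq N},
\end{equation*}
for $y \in \R^N$ and $\mu \in \Pcal_c(\R^d)$. The velocities which are admissible at scale $n$ are
\begin{equation}
\label{eq:Vn}
V^n(\mu) := \Big\{ v^n_y ~\text{s.t.}~ y \in Y_N ~\text{and}~ \langle y , A \Phi_n(\mu) \rangle \geq \sigma_N(\Phi_n(\mu)) - \tfrac{a}{128} \Big\}.
\end{equation}

To gather all scales into one map, we let the mass located in $\{x_1 < 0\}$ decide which scale is active. Define
\begin{equation*}
\psi(\mu) := 2 \int_{\R^d} (-x_1)_+ \, \mathrm{d}\mu(x) - \frac32, \qquad \theta_n(\mu) := \Big( 1 - 4 \Big| \frac{\psi(\mu)}{a_n} - 1 \Big| \Big)_+.
\end{equation*}
The intervals $(3a_n/4,5a_n/4)$ are disjoint by \eqref{eq:Amplitudes}, so at most one of the numbers $\theta_n(\mu)$ is non-zero. Our example is the autonomous map
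\begin{equation}
\label{eq:Example}
V(\mu) := \sum_{n \geq 1} \theta_n(\mu) V^n(\mu).
\end{equation}

\begin{prop}[Regularity of the example]
\label{prop:Regularity}
The map \eqref{eq:Example} has convex values and satisfies \textnormal{\textbf{(DI)}} for every $p \in [1,+\infty)$, with constants $m,l_K,L_K$ that do not depend on $K$.
\end{prop}

\begin{proof}
The set $V^n(\mu)$ is convex and compact, and it is non-empty by \eqref{eq:Sigma}. Its elements are bounded by $a \leq 1$ and have Lipschitz constant at most $5a/h \leq 1$. It remains to check $(iv)$ for $p=1$.

The functions $\phi_i$ have disjoint supports and satisfy $|\nabla \phi_i| \leq 4$. Applying \eqref{eq:KR} to the sums $\sum_i \pm \phi_i$ gives
\begin{equation}
\label{eq:PhiLip}
\eta := |\Phi_n(\mu) - \Phi_n(\nu)|_1 \leq 4 W_1(\mu,\nu).
\end{equation}
Let $v^n_y \in V^n(\mu)$. By \eqref{eq:Sigma}, the deficit $\sigma_N(\Phi_n(\nu)) - \langle y , A\Phi_n(\nu) \rangle$ is at most $a/128 + 2\eta$. Pick $y^* \in Y_N$ with zero deficit, and set
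\begin{equation*}
y' := (1-\lambda) y + \lambda y^*, \qquad \lambda := \min\{1,256\eta/a\}.
\end{equation*}
The deficit of $y'$ vanishes if $\lambda = 1$, and is at most $(1-\lambda)(1+\lambda)a/128$ otherwise. Thus $v^n_{y'} \in V^n(\nu)$, and
\begin{equation*}
\sup_{\R^d} |v^n_y - v^n_{y'}| = a|y-y'|_{\infty} \leq 2 a \lambda \leq 2048 \, W_1(\mu,\nu).
\end{equation*}
Since also $a |\theta_n(\mu) - \theta_n(\nu)| \leq 8 W_1(\mu,\nu)$, each term of \eqref{eq:Example} is $2056$-Lipschitz. At most two terms differ from $\{0\}$ at $\mu$ or at $\nu$, so that $(iv)$ holds with $L_K = 4112$.
\end{proof}

We shall test $V$ on measures made of $N$ small balls and one distant cube. Let $\mathcal{U}(S)$ be the uniform probability measure on a set $S$. For $\xi \in [-64,64]^N$, put
\begin{equation*}
\mu^n_{\xi} := \frac12 \, \mathcal{U} \Big( [-2-a,-1-a] \times [0,1]^{d-1} \Big) + \frac{1}{2N} \sum_{i=1}^N \mathcal{U} \Big( B \big( c_i + a \xi_i e_1 , h/8 \big) \Big).
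\end{equation*}
As $64a \leq h/8$, the $i$-th ball lies in $B(c_i,h/4)$, where $\chi_i = 1$. We denote by $\Dcal$ the family of all these measures as $n$ and $\xi$ vary. They are supported in $K_0 := B(0,d+2)$, and since $Nh^d=1$, their densities are bounded by a constant depending only on $d$.

\begin{prop}[Velocities, distances and solutions on $\Dcal$]
\label{prop:Test}
Let $n \geq 1$, $p \in [1,+\infty)$ and $\xi,\xi' \in [-64,64]^N$, and set $\tau := \min\{T,1/128\}$.
\begin{enumerate}
\item[\textnormal{(a)}] $V(\mu^n_{\xi})$ consists of the fields $v^n_y$ such that $y \in Y_N$ and $\langle y , A\xi \rangle \geq \sigma_N(\xi) - N/64$.
\item[\textnormal{(b)}] With the norm $|\zeta|_* := \tfrac{a}{8} \max \{ N^{-1} |\zeta|_1 , N^{-1/p} |\zeta|_{\infty} \}$, one has
\begin{equation*}
|\xi - \xi'|_* \leq W_p(\mu^n_{\xi},\mu^n_{\xi'}) \leq a N^{-1/p} |\xi - \xi'|_p.
\end{equation*}
\item[\textnormal{(c)}] If $|\xi|_{\infty} \leq 32$ and $\mu(\cdot)$ is a solution of \eqref{eq:Inc} starting from $\mu^n_{\xi}$, then $\mu(\tau) = \mu^n_{\xi + \tau y}$ for some $y \in Y_N$ such that $\langle y , A\xi \rangle \geq \sigma_N(\xi) - N/32$.
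\end{enumerate}
\end{prop}

\begin{proof}
We have $\psi(\mu^n_{\xi}) = a$ and $\Phi_n(\mu^n_{\xi}) = a\xi/(2N)$, which gives (a).

The upper bound in (b) is obtained by translating each ball. By \eqref{eq:PhiLip}, the distance is at least $a|\xi-\xi'|_1/(8N)$. Let now $\gamma$ be an optimal plan for $W_p$. The pairs $(x,x')$ with $x$ or $x'$ in the support of $\chi_i$ have $\gamma$-measure at most $1/N$, so H\"older's inequality yields
\begin{equation*}
\frac{a |\xi_i - \xi_i'|}{2N} \leq \int |\phi_i(x) - \phi_i(x')| \, \mathrm{d}\gamma(x,x') \leq 4 N^{-1+1/p} \, W_p(\mu^n_{\xi},\mu^n_{\xi'}).
\end{equation*}
This completes the proof of (b).

For (c), let $v(\cdot)$ drive $\mu(\cdot)$. All admissible fields vanish outside $(0,1)^d$, so the flow of $v(\cdot)$ preserves this cube and fixes its complement pointwise. Hence $\psi(\mu(t)) = a$ at all times, and $v(t) = v^n_{z(t)} \in V^n(\mu(t))$ for almost every $t$, where $z_i(t) = \langle v(t)(c_i),e_1 \rangle/a$ is measurable. Put $\xi(t) := \xi + \int_0^t z$. For $t \leq \tau$ we have $|\xi(t)|_{\infty} \leq 64$. As $v(t)$ is constant on $B(c_i,h/4)$, each ball is translated rigidly, and $\mu(t) = \mu^n_{\xi(t)}$. By (a), \eqref{eq:Sigma} and the bound $|\xi(t) - \xi|_1 \leq N\tau$, we get
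\begin{equation*}
\langle z(t) , A\xi \rangle \geq \sigma_N(\xi) - \tfrac{N}{64} - 2N\tau \geq \sigma_N(\xi) - \tfrac{N}{32}
\end{equation*}
for almost every $t \leq \tau$. The average $y$ of $z(\cdot)$ over $[0,\tau]$ has the required properties.
\end{proof}

\subsection{Lower bounds for selections and for solutions}

Recall that the exponents $\alpha$ and $\beta$ are defined in \eqref{eq:Exponents}.

\begin{thm}[Lower bounds]
\label{thm:Lower}
Let $V$ be given by \eqref{eq:Example} with $a_n = 2^{-n-9}$. There is $c>0$, depending only on $d$ and $T$, such that the following holds for every $p \in [1,+\infty)$ and $\delta \in (0,1]$.
\begin{enumerate}
\item[\textnormal{(a)}] For any map $s$ on $\Dcal$ such that $s(\mu) \in V_{K_0}(\mu)$, there exist $\mu,\nu \in \Dcal$ with
\begin{equation*}
W_p(\mu,\nu) \leq \delta \qquad \text{and} \qquad \| s(\mu) - s(\nu) \|_{K_0} \geq c \, \delta^{\alpha}.
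\end{equation*}
\item[\textnormal{(b)}] For any map assigning to each $\mu \in \Dcal$ a solution $t \mapsto S_t(\mu)$ of \eqref{eq:Inc} starting from $\mu$, there exist $\mu,\nu \in \Dcal$ with
\begin{equation*}
W_p(\mu,\nu) \leq \delta \qquad \text{and} \qquad \sup_{t \in [0,T]} W_p \big( S_t(\mu) , S_t(\nu) \big) \geq c \, \delta^{\beta}.
\end{equation*}
\end{enumerate}
\end{thm}

The proof has three steps. The first two deal with a single scale, and are valid for all amplitudes satisfying \eqref{eq:Amplitudes}. The scale is chosen in Step 3.

\begin{proof}[Proof (of Theorem \ref{thm:Lower})]
We always apply Lemma \ref{lem:Instability} with $B := \Id$ if $p \leq 2$, and with $B := Z_N$ if $p > 2$. In both cases, the points it provides satisfy $N^{-1/p}|\xi-\xi'|_p \leq 2N^{-1/q}$. By Proposition \ref{prop:Test}-(b), the measures $\mu := \mu^n_{\xi}$ and $\nu := \mu^n_{\xi'}$ then satisfy
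\begin{equation}
\label{eq:Close}
W_p(\mu,\nu) \leq 2 a N^{-1/q}.
\end{equation}

\paragraph*{Step 1: Selections at one scale.}
Take $n$ even if $p \leq 2$ and odd if $p>2$, so that $BA = \Id$. By Proposition \ref{prop:Test}-(a), the field $s(\mu^n_{\xi})$ is the restriction of $v^n_{y(\xi)}$ for a map $y(\cdot)$ which satisfies \eqref{eq:AlmostMax}. Lemma \ref{lem:Instability} gives measures $\mu,\nu$ for which \eqref{eq:Close} holds and
\begin{equation}
\label{eq:FarSelection}
\| s(\mu) - s(\nu) \|_{K_0} = a |y(\xi) - y(\xi')|_{\infty} \geq \frac{a}{32}.
\end{equation}

\paragraph*{Step 2: Solutions at one scale.}
Take $n$ odd, so that $A = Z_N$. By Proposition \ref{prop:Test}-(c), we have $S_{\tau}(\mu^n_{\xi}) = \mu^n_{\xi + \tau y(\xi)}$ for a map $y(\cdot)$ which satisfies \eqref{eq:AlmostMax}. Let $\xi,\xi'$ be given by Lemma \ref{lem:Instability}, and set $\zeta := y(\xi) - y(\xi')$.

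If $p \leq 2$, then $BA = Z_N$ has entries $\pm N^{-1/2}$, whence $|\zeta|_1 \geq \sqrt{N}/32$. If $p>2$, then $BA = \Id$ and $|\zeta|_{\infty} \geq 1/32$. Thus $|\zeta|_* \geq aN^{-1/r}/256$ in both cases. Proposition \ref{prop:Test}-(b), applied at times $0$ and $\tau$, now yields
\begin{equation}
\label{eq:FarSolution}
\sup_{t \in [0,T]} W_p \big( S_t(\mu),S_t(\nu) \big) \geq \frac{|\xi - \xi'|_* + |\xi - \xi' + \tau \zeta|_*}{2} \geq \frac{\tau |\zeta|_*}{2} \geq \frac{\tau a N^{-1/r}}{512},
\end{equation}
for measures $\mu,\nu$ which satisfy \eqref{eq:Close}.

\paragraph*{Step 3: Choice of the scale.}
Here $a = 2^{-9}h$ and $N = h^{-d}$, so the right-hand side of \eqref{eq:Close} is at most $h^{1+d/q} = h^{1/\alpha}$. Let $n \geq 1$ be the least integer of the required parity such that $h \leq \delta^{\alpha}$. Then $W_p(\mu,\nu) \leq \delta$ and $h \geq \delta^{\alpha}/4$. The right-hand sides of \eqref{eq:FarSelection} and \eqref{eq:FarSolution} are equal to $2^{-14}h$ and $2^{-18} \tau h^{1+d/r}$. Since $\beta = \alpha(1+d/r)$, both statements follow.
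\end{proof}

\begin{rmk}[The finite-dimensional picture]
On the measures $\mu^n_{\xi}$ with $n$ fixed, the dynamics reduces to the inclusion in $\R^N$ described by Proposition \ref{prop:Test}-\textnormal{(a)}, to which the classical parametrisation theorem applies. Step 1 shows that along every other scale, the resulting Lipschitz constants from $W_p$ to the uniform norm are at least $N^{1/q}/64$, while that of $V$ stays bounded.
\end{rmk}

\subsection{Parametrisation Theorem}

We now prove that no convex inclusion has a worse exponent than our example. Fix $p \in [1,+\infty)$ and $K = B(0,R)$. The control set will be
\begin{equation*}
U := \Big\{ u \in C^0(K,\R^d) ~\text{s.t.}~ \|u\|_K \leq 1 ~\text{and}~ \Lip(u) \leq 1 \Big\},
\end{equation*}
which is convex and compact. We consider the modulus defined by $\omega(0) := 0$ and
\begin{equation*}
\omega(\delta) := \begin{cases} \delta^{\alpha} & \text{if $p=1$ and $d \geq 2$,} \\ \delta^{\alpha} \big( \log(e+1/\delta) \big)^{1/(d+q)} & \text{otherwise.} \end{cases}
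\end{equation*}
In this subsection, $C$ stands for constants depending only on $d$, $p$ and $R$.

\begin{thm}[Parametrisation]
\label{thm:Param}
Let $V$ have convex values and satisfy \textnormal{\textbf{(DI)}}, and set $k := 1 + (1+2R)m + l_K + L_K \in L^1([0,T])$. Then $V$ has a parametrisation $(U,f)$ on $K$ such that
\begin{equation*}
\| f(t,\mu,u) - f(t,\nu,u') \|_K \leq C k(t) \, \omega \Big( W_p(\mu,\nu) + \|u-u'\|_K \Big)
\end{equation*}
for almost every $t$, all $\mu,\nu \in \Pcal(K)$ and all $u,u' \in U$.
\end{thm}

We first equip $U$ with a Hilbertian distance. Let $\pi_K$ be the projection onto $K$. We extend a Lipschitz map $w : K \to \R^d$ to $\R^d$ by $Ew(x) := (1 - \dist(x,K))_+ \, w(\pi_K(x))$, and set
\begin{equation*}
|w|_{\Hcal}^2 := \int_{\R^d} (1+|\zeta|^2)^{1-q/2} \, |\widehat{Ew}(\zeta)|^2 \, \mathrm{d}\zeta.
\end{equation*}
The linear injection $E$ thus identifies $U$ with a convex subset of $\Hcal := H^{1-q/2}(\R^d,\R^d)$.

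\begin{lem}[Comparison of norms]
\label{lem:Norms}
For all non-zero $w,w' \in U-U$, the following holds.
\begin{enumerate}
\item[\textnormal{(a)}] $|w|_{\Hcal}^2 \leq C \|w\|_K^q$. If $p=1$, then moreover $|\langle w,w' \rangle_{\Hcal}| \leq C \|w'\|_K$.
\item[\textnormal{(b)}] $\|w\|_K^{d+q} \leq C |w|_{\Hcal}^2$, unless $d=p=1$, in which case $\|w\|_K^2 \leq C |w|^2_{\Hcal} \log(e+1/|w|_{\Hcal})$.
\end{enumerate}
In particular, the two norms induce the same topology on $U$.
\end{lem}

\begin{proof}
We have $\|Ew\|_{L^2} \leq C\|w\|_K$ and $\|Ew\|_{H^1} + \Lip(Ew) \leq C$. H\"older's inequality in the Fourier variable gives $|w|^2_{\Hcal} \leq C\|Ew\|_{L^2}^q \|Ew\|_{H^1}^{2-q}$, and also $|\langle w,w' \rangle_{\Hcal}| \leq C\|Ew\|_{H^1} \|Ew'\|_{L^2}$ when $q=1$. This proves (a).

Convolution with a Gaussian kernel of variance $\rho^2 \in (0,1]$ changes $Ew$ by at most $C\rho$ in the uniform norm. By Fourier inversion and the Cauchy-Schwarz inequality, we deduce that
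\begin{equation*}
\|w\|_K \leq C\rho + C |w|_{\Hcal} \Big( \int_{\R^d} e^{-\rho^2|\zeta|^2} (1+|\zeta|^2)^{q/2-1} \, \mathrm{d}\zeta \Big)^{1/2}.
\end{equation*}
The integral is at most $C\rho^{2-d-q}$ if $d+q>2$, and at most $C\log(e+1/\rho)$ if $d=q=1$. When $|w|_{\Hcal} \leq 1$, we obtain (b) by taking $\rho := |w|_{\Hcal}^{2/(d+q)}$. Otherwise, (b) follows from $\|w\|_K \leq 2$.
\end{proof}

The proof of Theorem \ref{thm:Param} has four steps, of which the first three are carried out at a fixed time. Step 1 settles the case $p=1$. For $p>1$, we treat configurations of particles in Step 2 and general measures in Step 3. Step 4 deals with measurability in time.

\begin{proof}[Proof (of Theorem \ref{thm:Param})]
For almost every $t$, the map $F_t(\mu) := V_K(t,\mu)/k(t)$ is $1$-Lipschitz from $(\Pcal(K),W_p)$ into $C^0(K,\R^d)$, and its values are non-empty closed convex subsets of $U$. Fix such a time and write $F := F_t$. We are going to build $g : \Pcal(K) \times U \to U$ such that
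\begin{equation}
\label{eq:Retraction}
g(\mu,u) \in F(\mu), \qquad |g(\mu,u) - u|_{\Hcal} \leq 2 \, \dist_{\Hcal}(u,F(\mu)),
\end{equation}
and, with $\delta := W_p(\mu,\nu) + \|u-u'\|_K$,
\begin{equation}
\label{eq:Modulus}
\| g(\mu,u) - g(\nu,u') \|_K \leq C \omega(\delta).
\end{equation}
Observe that \eqref{eq:Retraction} implies $g(\mu,U) = F(\mu)$.

\paragraph*{Step 1: The case $p=1$.}
Let $g(\mu,u)$ be the projection of $u$ onto $F(\mu)$ in $\Hcal$. Set $y := g(\mu,u)$ and $y' := g(\nu,u)$, and pick $z \in F(\mu)$ with $\|y'-z\|_K \leq W_1(\mu,\nu)$. Since $\langle u-y , z-y \rangle_{\Hcal} \leq 0$, Lemma \ref{lem:Norms}-(a) gives
\begin{equation*}
\langle u-y , y'-y \rangle_{\Hcal} \leq \langle u-y , y'-z \rangle_{\Hcal} \leq C W_1(\mu,\nu).
\end{equation*}
Adding the inequality obtained by exchanging $\mu$ and $\nu$, we get $|y-y'|^2_{\Hcal} \leq CW_1(\mu,\nu)$. Projections are $1$-Lipschitz and $|u-u'|^2_{\Hcal} \leq C\|u-u'\|_K$, so that $|g(\mu,u) - g(\nu,u')|^2_{\Hcal} \leq C\delta$. Estimate \eqref{eq:Modulus} follows from Lemma \ref{lem:Norms}-(b).

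\paragraph*{Step 2: Configurations of particles for $p>1$.}
For $\xb = (x_1,\dots,x_n) \in (\R^d)^n$, write $\mu_{\xb} := \tfrac1n \sum_i \delta_{x_i}$ and $\|\xb\|_p := (\tfrac1n \sum_i |x_i|^p)^{1/p}$. By Lemma \ref{lem:Norms}-(a), there is $C_0 = C_0(d,p,R)$ such that for $\xb,\xb' \in K^n$, the Hausdorff distance in $\Hcal$ between $F(\mu_{\xb})$ and $F(\mu_{\xb'})$ is at most $C_0 \|\xb-\xb'\|_p^{q/2}$. Endow $X := K^n \times U$ with the distance
\begin{equation*}
D \big( (\xb,u),(\xb',u') \big) := \Big( C_0^2 \|\xb - \xb'\|_p^q + |u-u'|^2_{\Hcal} \Big)^{1/2}.
\end{equation*}
Up to a factor depending only on $d$, the norm $\|\cdot\|_p$ is that of a subspace of $L^p$, which has Markov type $q$. Adding the Markov type inequalities of the two factors, we see that $(X,D)$ has Markov type $2$, with a constant depending only on $d$ and $p$.

As in the classical parametrisation theorem \cite{Ornelas,AF}, we introduce the non-empty closed convex sets
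\begin{equation*}
G(\xb,u) := \Big\{ y \in F(\mu_{\xb}) ~\text{s.t.}~ |y-u|_{\Hcal} \leq 2 \, \dist_{\Hcal}(u,F(\mu_{\xb})) \Big\}.
\end{equation*}
We claim that $G$ is $15$-Lipschitz for $D$. Let
\begin{equation*}
\eta := C_0 \|\xb - \xb'\|_p^{q/2} + |u-u'|_{\Hcal}, \qquad \rho := \dist_{\Hcal}(u',F(\mu_{\xb'})),
\end{equation*}
so that $\dist_{\Hcal}(u,F(\mu_{\xb})) \leq \rho + \eta$. Given $y \in G(\xb,u)$, let $y'$ be its projection onto $F(\mu_{\xb'})$. Then $|y-y'|_{\Hcal} \leq \eta$ and $b := |y'-u'|_{\Hcal} \leq 2\rho + 3\eta$. If $b \leq 2\rho$, then $y' \in G(\xb',u')$. Otherwise, let $y^*$ be the projection of $u'$ onto $F(\mu_{\xb'})$, and put $\lambda := (b-2\rho)/(b-\rho)$. The point $y'' := (1-\lambda)y' + \lambda y^*$ belongs to $G(\xb',u')$, and
\begin{equation*}
|y''-y'|_{\Hcal} \leq (b-2\rho) \, \frac{b+\rho}{b-\rho} \leq 9\eta.
\end{equation*}
In both cases $\dist_{\Hcal}(y,G(\xb',u')) \leq 10\eta$, and the claim follows from $\eta \leq \sqrt2 D$.

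We apply Lemma \ref{lem:Selection} with the distance $15D$. As $D^2 \leq C (\|\xb-\xb'\|_p + \|u-u'\|_K)^q$, it provides a selection $s_n$ of $G$ such that
\begin{equation}
\label{eq:Particles}
|s_n(\xb,u) - s_n(\xb',u')|^2_{\Hcal} \leq C \bar\delta^{\, q} \log(e+1/\bar\delta), \qquad \bar\delta := \|\xb-\xb'\|_p + \|u-u'\|_K,
\end{equation}
where $C$ does not depend on $n$.

\paragraph*{Step 3: From particles to measures.}
Replace $s_n(\xb,u)$ by its average over all permutations of $(x_1,\dots,x_n)$. Permutations preserve $G$ and $\|\cdot\|_p$, so by convexity the average is again a selection of $G$ satisfying \eqref{eq:Particles}. It depends on $\xb$ only through $\mu_{\xb}$, and we denote it by $g_n(\mu_{\xb},u)$. By Birkhoff's theorem on doubly stochastic matrices, the atoms can be ordered so that $\|\xb-\xb'\|_p = W_p(\mu_{\xb},\mu_{\xb'})$. Together with Lemma \ref{lem:Norms}-(b), this shows that $g_n$ satisfies \eqref{eq:Retraction} and \eqref{eq:Modulus} on empirical measures with $n$ atoms.

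For each $\mu \in \Pcal(K)$, choose such measures $\mu_n \in \Pcal(K)$ with $W_p(\mu_n,\mu) \to 0$. By Tychonoff's theorem, the maps $(\mu,u) \mapsto g_n(\mu_n,u) \in U$ have a cluster point $g$ for pointwise convergence. Since $\omega$ is continuous and $F$ is continuous with closed values, $g$ satisfies \eqref{eq:Retraction} and \eqref{eq:Modulus}.

\paragraph*{Step 4: Measurability in time.}
The constant in \eqref{eq:Modulus} does not depend on $t$. By the Ascoli-Arzel\`a theorem, the maps $g : \Pcal(K) \times U \to U$ satisfying \eqref{eq:Modulus} form a compact set $\mathcal{G}$ for uniform convergence. For $g \in \mathcal{G}$, put
\begin{equation*}
\Psi(t,g) := \sup_{(\mu,u)} \Big[ \dist_{\Hcal} \big( g(\mu,u),F_t(\mu) \big) + \big( |g(\mu,u)-u|_{\Hcal} - 2 \, \dist_{\Hcal}(u,F_t(\mu)) \big)_+ \Big].
\end{equation*}
The bracket is continuous in $(\mu,u)$, so the supremum can be taken over a countable dense set. Hence $\Psi$ is measurable in $t$ by \textbf{(DI)}-$(i)$, and it is continuous in $g$ by Lemma \ref{lem:Norms}-(a). The previous steps show that $\Psi(t,\cdot)$ has a zero for almost every $t$. By the measurable selection theorem for zero sets of Carath\'eodory maps \cite[Theorem 8.2.9]{AF}, there is a measurable map $t \mapsto g_t \in \mathcal{G}$ with $\Psi(t,g_t) = 0$ almost everywhere. We conclude by setting $f(t,\mu,u) := k(t) g_t(\mu,u)$.
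\end{proof}

\begin{cor}[The critical exponent]
Let $d \geq 1$ and $p \in [1,+\infty)$. Consider the exponents $\vartheta > 0$ such that every convex-valued map satisfying \textnormal{\textbf{(DI)}} has, on every ball $B(0,R)$, a parametrisation for which $f(t,\cdot,u)$ is $\vartheta$-H\"older in $W_p$ for almost every $t$ and all $u$. Their supremum is $q/(d+q)$, and it is attained when $p=1$ and $d \geq 2$.
\end{cor}

\begin{proof}
Theorem \ref{thm:Param} gives every $\vartheta < \alpha$, as well as $\vartheta = \alpha$ when $p=1$ and $d \geq 2$. Since $f(t,\cdot,u)$ is a selection, Theorem \ref{thm:Lower}-(a) excludes $\vartheta > \alpha$.
\end{proof}

\section{Application to Mean-Field Control Systems}
\label{section:Control}

Different vector fields may drive the same curve of measures. An inclusion without a Lipschitz parametrisation could therefore still have the same trajectories as a Lipschitz control system. We now rule this out, even for smooth velocities.

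The control systems of \cite[Section 4]{BF} have the form
\begin{equation}
\label{eq:NonLocal}
\partial_t \mu(t) + \Div \big( w(t,\mu(t)) \mu(t) \big) = 0
\end{equation}
with $w(t,\mu)(x) = v(t,\mu,u(t,x))(x)$. The control $u$ takes values in a compact metric space, is measurable in $t$, and is uniformly Lipschitz in $x$. We call such a system \textit{Lipschitz} if it satisfies hypothesis \textbf{(OCP)}-$(i)$ of \cite{BF} for some $p \in [1,+\infty)$. This means that $v$ is measurable in $t$, obeys the growth bound of \textbf{(DI)}-$(ii)$, and is Lipschitz in $(x,u)$ and $W_p$-Lipschitz in $\mu$ on each ball, with integrable constants. For every admissible control, the single-valued map $w$ then satisfies \textbf{(DI)}, and \eqref{eq:NonLocal} has a solution from each $\mu^0 \in \Pcal_c(\R^d)$ by \cite[Theorem 4]{BF}.

\begin{thm}[A smooth convex inclusion containing no Lipschitz dynamics]
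\label{thm:Control}
Let $V$ be given by \eqref{eq:Example} with $a_n = 2^{-n^2-9}$. Then $V$ has convex values and satisfies \textnormal{\textbf{(DI)}} for all $p$, and the union of the sets $V(\mu)$ is bounded in $C^k(\R^d,\R^d)$ for every integer $k$.

Moreover, if a single-valued map $w$ satisfies \textnormal{\textbf{(DI)}} for some $p \in [1,+\infty)$, then there is $\mu^0 \in \Dcal$ from which \eqref{eq:Inc} and \eqref{eq:NonLocal} have no common solution on $[0,T]$. In particular, every Lipschitz control system has a trajectory which does not solve \eqref{eq:Inc}.
\end{thm}

\begin{proof}
These amplitudes satisfy \eqref{eq:Amplitudes}, so Proposition \ref{prop:Regularity} applies. For $y \in Y_N$, the derivatives of order $k$ of $v^n_y$ are bounded by $2^{kn-n^2} \|\chi\|_{C^k}$, which is bounded in $n$.

Suppose that the two dynamics have a common solution $t \mapsto S_t(\mu)$ from every $\mu \in \Dcal$. Up to increasing $p$, we may assume that $p>2$. All these solutions are supported in one ball $K$. Given $\mu,\nu \in \Dcal$, let $\gamma$ be an optimal plan for $W_p(\mu,\nu)$, and let $X_t,X_t'$ be the flows of $w(t,S_t(\mu))$ and $w(t,S_t(\nu))$. The function $\varphi(t) := \| X_t(x) - X'_t(x') \|_{L^p(\gamma)}$ bounds $W_p(S_t(\mu),S_t(\nu))$ from above. Denoting by $l_K,L_K$ the constants of $w$, Minkowski's inequality gives
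\begin{equation*}
\varphi(t) \leq W_p(\mu,\nu) + \int_0^t \big( l_K(t') + L_K(t') \big) \varphi(t') \, \mathrm{d}t'.
\end{equation*}
By Gr\"onwall's lemma, there is a constant $\Lambda$ such that $W_p(S_t(\mu),S_t(\nu)) \leq \Lambda W_p(\mu,\nu)$ for all $t \in [0,T]$ and $\mu,\nu \in \Dcal$. Estimates \eqref{eq:Close} and \eqref{eq:FarSolution} hold for the present amplitudes, with $q=2$ and $r=p$. They imply that $\Lambda \geq 2^{-10} \tau N^{1/2-1/p}$ for $N = 2^{dn}$ and every odd $n$, which is impossible.
\end{proof}

\appendix
\setcounter{equation}{0} \renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs of Lemma \ref{lem:Instability} and Lemma \ref{lem:Selection}}
\label{appendix}

The first proof relies on two results of convex geometry. By Vaaler's theorem \cite{Vaaler}, the section of $[-1,1]^{2N}$ by any $N$-dimensional linear subspace has volume at least $2^N$. By Urysohn's inequality \cite[Chapter 1]{Pisier}, Euclidean balls minimise $\E \max_{y \in Y} \langle y,g \rangle$ among convex bodies $Y \subset \R^N$ of given volume, where $g$ is a standard Gaussian vector.

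\begin{proof}[Proof (of Lemma \ref{lem:Instability})]
Let $\eps$ be uniformly distributed on $\{-1,1\}^N$ and independent of $g$.

\paragraph*{Step 1: The mean width of $Y_N$.}
The linear map $y \mapsto (y,Z_Ny)$ multiplies lengths by $\sqrt2$, and sends $Y_N$ onto a section of $[-1,1]^{2N}$. Hence $Y_N$ has volume at least $2^{N/2}$. The Euclidean unit ball has volume at most $(2\pi e/N)^{N/2}$, and $\E|g|_2 \geq N^{-1/2}\E|g|_1 = \sqrt{2N/\pi}$. Therefore
\begin{equation*}
\E \, \sigma_N(g) \geq \sqrt{\frac{N}{\pi e}} \, \sqrt{\frac{2N}{\pi}} \geq \frac{N}{4}.
\end{equation*}
Let $g'$ be obtained from $g$ by setting to zero the coordinates of modulus larger than $2$. Then $\E|g-g'|_1 = N\sqrt{2/\pi} \, e^{-2} \leq N/8$, so that $\E \, \sigma_N(g') \geq N/8$ by \eqref{eq:Sigma}.

The function $b \mapsto \E \, \sigma_N((\eps_i b_i)_i)$ is convex and equals $2\E \, \sigma_N(\eps)$ at each vertex of $[-2,2]^N$. It is thus bounded by this value on the whole cube. As $g'$ has the same law as $(\eps_i g_i')_i$, we obtain
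\begin{equation}
\label{eq:Width}
\E \, \sigma_N(\eps) \geq \frac{N}{16}.
\end{equation}

\paragraph*{Step 2: Flipping one sign.}
Let $\xi(\eps)$ be the coordinatewise projection of $B\eps$ onto $[-32,32]^N$. Each coordinate of $B\eps$ has second moment $1$, and $(|t|-32)_+ \leq t^2/128$ for all $t \in \R$. Hence $\E|\xi(\eps) - B\eps|_1 \leq N/128$.

Set $z(\eps) := BA \, y(\xi(\eps))$. The matrices $A$ and $B$ are symmetric, so \eqref{eq:Sigma} and \eqref{eq:AlmostMax} give
\begin{equation*}
\langle z(\eps),\eps \rangle = \langle y(\xi(\eps)) , AB\eps \rangle \geq \sigma_N(\eps) - \frac{N}{32} - 2 |\xi(\eps) - B\eps|_1.
\end{equation*}
Denote by $\eps^i$ the vector $\eps$ with its $i$-th sign reversed. Taking expectations and using \eqref{eq:Width}, we find
\begin{equation*}
\frac{N}{64} \leq \E \langle z(\eps),\eps \rangle = \frac12 \sum_{i=1}^N \E \Big[ \eps_i \big( z_i(\eps) - z_i(\eps^i) \big) \Big].
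\end{equation*}
There are thus $i$ and $\eps$ such that $|z_i(\eps) - z_i(\eps^i)| \geq 1/32$. Since the projection onto $[-32,32]$ is $1$-Lipschitz, the points $\xi(\eps)$ and $\xi(\eps^i)$ have the required properties.
\end{proof}

The second proof uses the following form of the minimax theorem \cite{FGH}. Finitely many continuous convex functions on a compact convex set are simultaneously non-positive at some point, provided that each of their non-negative linear combinations is non-positive somewhere.

\begin{proof}[Proof (of Lemma \ref{lem:Selection})]
The conclusion is a family of closed conditions on $s \in \Ccal^X$, each of which involves at most two points. By Tychonoff's theorem, we may assume that $X = \{1,\dots,n\}$. We write $D_{ij} := D(i,j)$ and $G_i := G(i)$.

\paragraph*{Step 1: Halving the error of an approximate selection.}
Suppose that $s \in \Ccal^n$ satisfies $|s_i-s_j| \leq \Lambda D_{ij}$ and $\dist(s_i,G_i) \leq \rho$ for all $i,j$. We claim that there is $z \in \Ccal^n$ such that
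\begin{equation}
\label{eq:Halving}
|z_i-z_j|^2 \leq (\Lambda^2+8M^2) D_{ij}^2, \qquad \dist(z_i,G_i)^2 \leq \rho^2/4, \qquad |z_i-s_i|^2 \leq \rho^2,
\end{equation}
for all $i,j$. Let $w_{ij} = w_{ji}$ (for $i \neq j$), $a_i$ and $b_i$ be non-negative multipliers for these three families of convex constraints, and set
\begin{equation*}
\mathcal{E}(z) := \sum_{i<j} w_{ij}|z_i-z_j|^2, \qquad \Sigma := \sum_{i<j} w_{ij} D_{ij}^2, \qquad \pi_i := \frac{a_i}{4} + b_i.
\end{equation*}
By the minimax theorem, it suffices to find $z \in \Ccal^n$ such that
\begin{equation}
\label{eq:Dual}
\mathcal{E}(z) + \sum_i a_i \, \dist(z_i,G_i)^2 + \sum_i b_i |z_i-s_i|^2 \leq (\Lambda^2+8M^2) \Sigma + \rho^2 \sum_i \pi_i.
\end{equation}
By compactness of $\Ccal$ we may assume that all $b_i$ are positive, and by homogeneity that $\sum_i \pi_i = 1$.

For $\kappa>0$ large enough, there is a stochastic matrix $Q$ with off-diagonal entries $Q_{ij} = w_{ij}/(\kappa\pi_i)$, and it satisfies $\pi_iQ_{ij} = \pi_jQ_{ji}$. Its resolvent
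\begin{equation*}
P := \big( \Id + \kappa(\Id-Q) \big)^{-1} = \sum_{k \geq 0} \frac{\kappa^k}{(1+\kappa)^{k+1}} \, Q^k
\end{equation*}
is the average of the powers of $Q$ under a geometric law of mean $\kappa$. Let $g_i$ be the projection of $s_i$ onto $G_i$, and define $z_i := \sum_j P_{ij} g_j \in \Ccal$. Then
\begin{equation*}
\pi_i(z_i-g_i) + \sum_{j \neq i} w_{ij}(z_i-z_j) = 0
\end{equation*}
for all $i$. In other words, $z$ is a critical point of the quadratic functional $J(y) := \mathcal{E}(y) + \sum_i \pi_i|y_i-g_i|^2$. Consequently $J(s) = J(z) + \mathcal{E}(s-z) + \sum_i \pi_i|s_i-z_i|^2$, which yields
\begin{equation}
\label{eq:Energy}
\mathcal{E}(z) + \sum_i \pi_i |z_i-s_i|^2 \leq J(s) \leq \Lambda^2\Sigma + \rho^2.
\end{equation}
On the other hand, the function $\dist(\cdot,G_i)^2$ is convex and $\dist(g_j,G_i) \leq D_{ij}$. Applying the Markov type inequality to each power of $Q$, we get
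\begin{equation}
\label{eq:Error}
\sum_i \pi_i \, \dist(z_i,G_i)^2 \leq \sum_{i,j} \pi_i P_{ij} D_{ij}^2 \leq M^2 \kappa \sum_{i,j} \pi_i Q_{ij} D_{ij}^2 = 2M^2\Sigma.
\end{equation}
Since $b_i \leq \pi_i$ and $a_i \leq 4\pi_i$, estimates \eqref{eq:Energy} and \eqref{eq:Error} imply \eqref{eq:Dual}. This proves the claim.

\paragraph*{Step 2: Iteration.}
Starting from a constant map $s^0$ and applying \eqref{eq:Halving} repeatedly, we obtain maps $s^k : X \to \Ccal$ which are $M\sqrt{8k}$-Lipschitz and satisfy
\begin{equation*}
\dist(s^k_i,G_i) \leq 2^{-k}\Delta, \qquad |s^{k+1}_i - s^k_i| \leq 2^{-k}\Delta.
\end{equation*}
They converge to a selection $s$ of $G$, and $|s_i-s_j| \leq M\sqrt{8k} \, D_{ij} + 2^{2-k}\Delta$ for every $k$. For $i \neq j$, choose $k := \lceil \log_2(1+\Delta/D_{ij}) \rceil$. Then $2^{2-k}\Delta \leq 4D_{ij}$ and $k \leq 3\log(e+\Delta/D_{ij})$, which gives the announced bound.
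\end{proof}

\end{document}
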